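# FEW WRONG RULES, SHIFTED CONCEPTS: A LOGARITHMIC RECOVERY RADIUS FOR NEURO-SYMBOLIC ADDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An addition table on $n$ concepts remains uniquely repairable after any $n-2$ of its entries are corrupted, but how many wrong entries can training survive? We answer this for population expectation–maximization (EM) on ideal concept channels, started from the uniform channel. The answer is $(\ln n)^{1+o(1)}$. For every $\gamma>0$ and large $n$, EM learns all concepts from every table with at most $(\ln n)^{1-\gamma}$ wrong entries. An explicit table with at most $(\ln n)^{1+\gamma}$ wrong entries instead makes it shift the two slots in opposite directions, permanently. Label accuracy is then at least $1-3/n$, while joint concept accuracy is at most $1/n^2$. On the same table, the intended repair is unique, every likelihood maximizer has the intended concepts, and a pretrained start keeps them. The number of wrong rules that training tolerates can therefore be exponentially smaller than the number that can be certified.

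## 1 INTRODUCTION

A neuro-symbolic learner that sees only task labels obtains the meaning of its concepts from the supplied rules. When some rules are wrong, the remaining rules may still determine that meaning. Whether training finds it is a separate matter.

Anonymous (2027) settle the first issue for addition. The intended table is the unique minimum-edit repair of every table with at most $n-2$ wrong cells, and this bound is tight. They study recovery only by experiment, and find that training can miss a certified repair.

We ask for the training counterpart of their radius. *What is the largest $t$ such that training from an uninformed start learns the intended concepts from every table with at most $t$ wrong cells?* We call it the *recovery radius*. To isolate the effect of the rules, we remove perception error and sampling error and train by exact EM.

A linear answer would be natural, since shifting all digits by one costs about $2n$ table entries. Training, however, selects a shift long before it pays that cost. At the uniform start, the true concepts lead their neighbours by a total posterior mass of order only $\ln n$. We show that roughly this many wrong cells are necessary and sufficient to overturn the lead.

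Our contributions are:

1. **A recovery guarantee under wrong knowledge.** From the uniform channel, EM learns every concept under any $(\ln n)^{1-\gamma}$ corruptions.
2. **A matching construction.** At most $(\ln n)^{1+\gamma}$ corruptions make EM mislearn all but at most one digit in each slot, while label accuracy tends to one.
3. **A separation from identifiability.** Minimum-edit repair, maximum likelihood, and pretrained EM all tolerate exponentially more wrong cells (Table 1).

Table 1: Worst-case tolerance of addition to wrong cells, for large $n$.

| Requirement | Wrong cells tolerated | Source |
|---|---|---|
| Unique minimum-edit repair | exactly $n-2$ | Anonymous (2027) |
| Likelihood maximizers have the intended concepts | at least $n/(50\ln n)$ | Proposition 2(a) |
| EM keeps pretrained concepts | at least $n/12$ | Proposition 2(b) |
| EM learns the concepts from the uniform start | $(\ln n)^{1+o(1)}$ | Theorem 1 |

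## 2 RELATED WORK

Reasoning shortcuts are unintended concept maps that fit the task labels (Marconato et al., 2023). Conditions that exclude them have been given in terms of learnability (Wang et al., 2023; He & Li, 2025) and constraint solving (Takemura et al., 2026). Safe abductive learning reweights unreliable rules (Yang et al., 2024). The closest work is Anonymous (2027), from which we take the corrupted addition table, the ideal channel, and the distinction between identifiability and recovery. Opposite cyclic shifts attain their distance bound. We show that training reaches such shifts with exponentially fewer corruptions.

Other work studies what optimization selects. Xu (2026) compares the shortcuts allowed by symmetry with those found in trained models. Gao & Jiang (2026) analyze a binary abductive learner and exhibit a wrong local attractor although the true labeling is identifiable. Their rules are correct. We fix an uninformed start, follow the whole trajectory, and count the wrong rules needed to change its outcome. We know of no earlier bound on this count in either direction.

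EM (Dempster et al., 1977) is a training method for neuro-symbolic models (Seibt et al., 2026), and its posterior targets resemble those of ambiguity-aware abduction (He et al., 2024). Global analyses of population EM are known for Gaussian mixtures (Xu et al., 2016; Jin et al., 2016). Our proof uses two standard devices: comparison with a linear recursion, and a convolution inequality of the kind used to perturb Green functions.

## 3 PROBLEM FORMULATION

Let $\mathcal V=\{0,\dots,n-1\}$ and $K^\star(u,v)=u+v$. True pairs $(u,v)$ are uniform on $\mathcal V^2$ and carry correct labels. The learner receives a table $K:\mathcal V^2\to\{0,\dots,2n-2\}$ that differs from $K^\star$ in $t$ cells.

An *ideal channel* consists of distributions $P_u$ and $Q_v$ on $\mathcal V$, one for each true digit in each slot. It gives the correct label probability
$$p_{uv}=\sum_{a,b}\mathbf 1\{K(a,b)=u+v\}P_u(a)Q_v(b).$$
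The loss is $-\sum\ln p_{uv}$, summed over the pairs whose label occurs in $K$. One EM step is
$$\pi_{uv}(a,b)=\frac{\mathbf 1\{K(a,b)=u+v\}P_u(a)Q_v(b)}{p_{uv}},\quad P'_u(a)\propto\sum_{v,b}\pi_{uv}(a,b),\quad Q'_v(b)\propto\sum_{u,a}\pi_{uv}(a,b), \tag{1}$$
with $\pi_{uv}=0$ if $p_{uv}=0$. We write $P^k,Q^k$ for the iterates started from uniform rows.

The table stays fixed during training. This models concept formation, which precedes table repair in the traces of Anonymous (2027, Appendix C.7).

Joint hard concept accuracy $A_{\rm hard}$ is the fraction of pairs whose two argmax concepts are correct. EM *recovers* on $K$ if $A_{\rm hard}=1$ at all sufficiently late steps. The *recovery radius* $t_{\rm EM}(n)$ is the largest $t$ such that EM recovers on every table with at most $t$ wrong cells.

## 4 TRAINING AS A COMPETITION BETWEEN SHIFTS

**Nodes and shifts.** A *node* is a true digit in one slot. Its *partners* are the $n$ nodes of the other slot. Reading $u$ as $a$ in slot 1 has *shift* $a-u$, and reading $v$ as $b$ in slot 2 has shift $v-b$. Thus $a+b=u+v$ exactly when the two shifts agree.

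The shifts available to node $i$ form an interval $I_i$, its *window*. Only shift $0$ lies in every window. For partners $i,j$, the number $N_{ij}=|I_i\cap I_j|$ counts the cells of $K^\star$ that carry their label.

**An exact recursion.** Let $\pi^k_{i|j}(d)$ be the step-$k$ posterior probability that $i$ has shift $d$ in the pair $ij$. Put $r^0_i=\mathbf 1_{I_i}$ and
$$Z^k_{ij}=\sum_d r^k_i(d)r^k_j(d),\quad m^k_i=\sum_j\frac1{Z^k_{ij}},\quad W^k_{ij}=\frac1{m^k_iZ^k_{ij}},\quad r^{k+1}_i(d)=\frac1{m^k_i}\sum_j\pi^k_{i|j}(d).$$
Here $j$ ranges over partners, and $W^k_{ij}=0$ otherwise. Each $r^k_i$ is a multiple of the EM row of node $i$, and $W^k$ is stochastic. By definition,
$$r^{k+1}_i(d)=r^k_i(d)\,(W^kr^k(d))_i+e^k_i(d),\qquad e^k_i(d)=\frac1{m_i^k}\sum_j\Big(\pi^k_{i|j}(d)-\frac{r^k_i(d)r^k_j(d)}{Z^k_{ij}}\Big). \tag{2}$$
The error $e^k$ vanishes when $K=K^\star$.

**The skeleton.** We drop the errors but keep the actual weights:
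$$s^0=r^0,\qquad s^{k+1}_i(d)=s^k_i(d)\,(W^ks^k(d))_i. \tag{3}$$
By induction, each factor $(W^ks^k(d))_i$ equals $1$ at $d=0$ and is non-increasing as $d$ moves away from $0$. The same holds for $s_i^k$.

Near a flat profile, Equation 2 multiplies a deviation by $I+W^k$. A small advantage for one shift therefore spreads to all nodes and then doubles at every step.

## 5 WHAT THE DYNAMICS ESTABLISH

**Theorem 1** (Logarithmic recovery radius). *Fix $\gamma>0$ and let $n$ be sufficiently large.*

*(a) If $t\le(\ln n)^{1-\gamma}$, then $P^k_u(u),\,Q^k_v(v)\ge1-n^{-1/3}$ for all $u,v$ and all $k\ge(\ln n)^6$.*

*(b) There is a table with $t\le(\ln n)^{1+\gamma}$ for which $P^k_u(u+1),\,Q^k_v(v-1)\ge1-n^{-1/3}$ for all $u\le n-2$, all $v\ge1$, and all $k\ge(\ln n)^6$.*

*Consequently, $t_{\rm EM}(n)=(\ln n)^{1+o(1)}$.*

In case (b), only the pair $(n-1,0)$ can have both concepts right, so $A_{\rm hard}\le1/n^2$. The predicted label is right on all but at most $2n+t$ pairs.

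Editing the table afterwards, with these argmax concepts held fixed, does not help. If both remaining digits wrap around, the only zero-loss table is a nearest wrong competitor of $K^\star$. Otherwise two digits of one slot share a concept, and no table has zero loss.

**Proposition 2** (The objective and a pretrained start are robust). *Let $n$ be sufficiently large.*

*(a) If $t\le n/(50\ln n)$, every channel of minimum loss has $A_{\rm hard}=1$.*

*(b) If $t\le n/12$ and every initial row has mass at least $3/4$ on its true concept, then so does every later EM row.*

The failure in Theorem 1(b) is thus a property of the path from the uniform start.

**Outline of the proof.** Each nonzero shift is unavailable to an extreme digit in each slot. Extreme digits occur in rare sums, which gives them weight about $(\ln n)/n$ in $W^k$. Shift $0$ therefore leads by about $2^k(\ln n)/n$ at step $k$. Wrong cells change this lead by at most about $2^kt/n$, which gives (a). The main work is to control $W^k$ along the trajectory to within a factor $(\ln n)^{o(1)}$.

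**The construction.** For (b), a wrong cell must on average supply nearly one unit of posterior mass to shift $1$. At the uniform start, all pairs with the same label have the same posterior, so a whole label supplies at most one unit per slot. Our table therefore first teaches the learner to tell the small digits apart.

Let $L=\ln n$ and $\varepsilon=\min\{\gamma/21,1/100\}$, and put
$$\Lambda=\lceil L^{5\varepsilon}\rceil,\quad g_0=\lceil\sqrt L\rceil,\quad g=\Lambda g_0,\quad M=\Lambda g,\quad Y=M+g+g_0,\quad T=\lceil n^{1/3}\rceil.$$
For $0\le x\le M$, call the concept $\hat x=n-T-x$ the *tag* of $x$. Start from $K^\star$, give label $n-1$ to every cell with $a+b\le Y$, and then overwrite the cells in Table 2. These cells are distinct, and $t=O(M^2)=O(L^{1+20\varepsilon})$.

Table 2: The cells that carry each label $y\le Y$.

| Role | Labels | Cells |
|---|---|---|
| Marker | $0\le y\le M$ | $(y,0)$, $(\hat y,0)$, $(0,\hat y)$ |
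| Link | $M<y\le M+g$ | $(\hat x,\widehat{y-x})$ for $y-M\le x\le M$ |
| Payload | $M+g<y\le Y$ | $(y-x+1,\hat x)$ for $0\le x\le M$ |

In the first step, markers give digit $u$ mass on the tags of all $x\ge u$. For a link pair $(u,v)$, only the cell $(\hat u,\hat v)$ then has substantial mass in both slots, so digits learn their own tags. A payload pair $(u,v)$ finally selects the cell $(u+1,\hat v)$, which supports shift $1$. Complete proofs are in Appendix A.

## 6 LIMITATIONS AND CONCLUSION

The theorem concerns population EM with separate ideal channels, a fixed hard table, and an exactly uniform start. It does not cover Adam, shared encoders, random initialization, or a jointly learned soft table. It is a worst-case asymptotic statement and needs very large $n$, so it does not explain the ten-digit failures observed by Anonymous (2027). The factor $(\ln n)^{o(1)}$ is undetermined, and we report no experiments.

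Within this model, the repair radius of addition is linear and its recovery radius is logarithmic. A vanishing fraction of the certified error budget can change the meaning of almost every learned concept while label accuracy tends to one.

## A PROOFS

### A.1 Conventions

Throughout, $n$ is large. The constants $c,C$ and those in $\lesssim,\asymp,O(\cdot)$ depend only on $\varepsilon$. Vector inequalities are entrywise, and $\vee,\wedge$ denote maximum and minimum. Let $k_*$ be the largest integer with $2^{k_*}\le n/L^4$, and put $\theta=2^{k_*}/n\asymp L^{-4}$.

A node with digit $u$ has *depth* $\delta_i=1+\min(u,n-1-u)$. Its window has $\delta_i-1$ points on the *short* side of $0$ and at least $(n-1)/2$ on the *long* side. We have $N_{ij}\ge\delta_i\vee\delta_j$, and $N_{ij}>|d|$ if both windows contain $d$. If $N_{ij}\le n/4$, then $N_{ij}=\delta_i+\delta_j-1$.

Let $t_y$ count the cells that have label $y$ in exactly one of $K$ and $K^\star$, so $\sum_yt_y=2t$. A pair is *untouched* if its label has $t_y=0$. A node meets each label at most once, so at most $2t$ of its pairs are touched.

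Put $\ell(x)=\ln(e+n/x)$ and $\ell_i=\ell(\delta_i)$. For $x\le y$ we have $1\le\ell(x)/\ell(y)\le1+\ln(y/x)$. Hence, for fixed $a\geq0$ and $\delta,X\ge1$,
$$\sum_{0\le x\le X}\ell(\delta+x)^a\lesssim X\ell(\delta+X)^a,\qquad\sum_{y\ge X}y^{-2}\ell(y)^{-a}\lesssim X^{-1}\ell(X)^{-a}. \tag{4}$$
We estimate sums of $\ell(y)^{\pm a}/y$ by integration, using $-\ell'(y)\asymp1/y$ on $[1,2n]$.

### A.2 Spreading of a small deviation

Define
$$\Phi(x,y)=\frac{\ell(y)^{1+\varepsilon}}{(x\vee y)\,\ell(x\vee y)^{2+\varepsilon}},\qquad\Psi(x,y)=\frac{\ell(x\wedge y)^{1+2\varepsilon}}{(x\vee y)\,\ell(x\vee y)^{2+2\varepsilon}}.$$
With $w=x\vee y$, the bound $\ell(1)/\ell(w)\le1+\ln w$ gives
$$\Phi(x,y)\le\Psi(x,y)\lesssim\frac{(1+\ln w)^3}{wL},\qquad\Psi(x,y)\lesssim\frac{\ell(y)}{L^2}. \tag{5}$$

**Lemma 3.** *Give some nodes integer scales $\sigma_i\in[1,n]$, using each value at most four times. Let $U^k$ be stochastic matrices on these nodes with $U^k_{ij}\le\alpha_k\Phi(\sigma_i,\sigma_j)+\beta_k\Phi(n,\sigma_j)$, where $\sum_k\alpha_k=O(1)$. Put $G^{h,k}=(I+U^{k-1})\cdots(I+U^h)$ and $G^{h,h}=I$. Then*
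$$(U^kG^{h,k})_{il}\lesssim\alpha_k\Psi(\sigma_i,\sigma_l)+\Psi(n,\sigma_l)\sum_{q=h}^k2^{k-q}\beta_q .$$

*Proof.* We first show that
$$\sum_{y=1}^n\Phi(x,y)\Psi(y,z)\lesssim\Psi(x,z). \tag{6}$$
Let $w=x\vee z$. By Equation 4, the ranges $y\le x\wedge z$ and $y\ge w$ contribute at most constant multiples of
$$\frac{\ell(x\wedge z)^{2+3\varepsilon}}{w\,\ell(x)^{2+\varepsilon}\ell(z)^{2+2\varepsilon}}\qquad\text{and}\qquad\frac{\ell(z)^{1+2\varepsilon}}{w\,\ell(w)^{3+2\varepsilon}}.$$
Both are at most $\Psi(x,z)$. The remaining range contributes
$$\frac{\ell(z)^{1+2\varepsilon}}{x\,\ell(x)^{2+\varepsilon}}\sum_{z<y<x}\frac1{y\,\ell(y)^{1+\varepsilon}}\qquad\text{or}\qquad\frac1{z\,\ell(z)^{2+2\varepsilon}}\sum_{x<y<z}\frac{\ell(y)^{2\varepsilon}}y .$$
The two sums are $O(\ell(x)^{-\varepsilon})$ and $O(\ell(x)^{1+2\varepsilon})$, which proves Equation 6.

Now suppose $G^{h,k}_{il}\le\mathbf 1\{i=l\}+a_k\Psi(\sigma_i,\sigma_l)+b_k\Psi(n,\sigma_l)$, as holds at $k=h$ with $a_h=b_h=0$. Equations 5 and 6 and stochasticity give
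$$(U^kG^{h,k})_{il}\le C(1+a_k)\big[\alpha_k\Psi(\sigma_i,\sigma_l)+\beta_k\Psi(n,\sigma_l)\big]+b_k\Psi(n,\sigma_l).$$
We may thus take $1+a_{k+1}=(1+C\alpha_k)(1+a_k)$ and $b_{k+1}=2b_k+C(1+a_k)\beta_k$. The $a_k$ stay bounded, and the claim follows. □

### A.3 The weights along the trajectory

Put $z^k_i=\sum_d|r^k_i(d)-s^k_i(d)|$ and $S^k_{ij}=\sum_ds^k_i(d)s^k_j(d)\ge1$. Step $k$ is *tracked* if $z^h_i\le1/10$ for all $i$ and all $h\le k$. In that case $r^k\le1.1$ and $|Z^k_{ij}-S^k_{ij}|\le0.21$, so $Z^k_{ij}\asymp S^k_{ij}$.

**Lemma 4** (First steps). *We have $m^0_i\asymp\ell_i$ and $s^1_i(d)\lesssim\ell(\delta_i+|d|)/\ell_i$. The reverse bound on $s^1_i(d)$ holds when $d\in I_i$ and $|d|\le n/4$. If step $1$ is tracked, then*
$$s^k_i(d)\le\exp(-c2^k|d|/n)\qquad(k\ge2). \tag{7}$$
*At every tracked step $k\le k_*$, we have $m^k_i\gtrsim\ell_i+2^k$.*

*Proof.* Initially $Z^0_{ij}=N_{ij}$. As $j$ varies, $N_{ij}$ takes each value in $[\delta_i,n]$ once or twice, so $m_i^0\asymp\ell_i$. For $d\in I_i$, exactly $|d|$ partners lack $d$, and the others have $N_{ij}>|d|$. This gives both bounds on $s^1$.

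For Equation 7, take a slot-1 digit $u\le(n-1)/2$; the other cases are symmetric. For $d>0$ in its window,
$$1-s_i^1(d)=\frac1{m_i^0}\sum_{x=u+1}^{u+d}\frac1x\ge\frac d{n\,m_i^0}\sum_{x=u+1}^n\frac1x\gtrsim\frac dn .$$
Thus $1-s^1(d)\gtrsim|d|/n$ on every long side.

For $d<0$, the shift is on the long side of each partner $v\le(n-1)/2$. The bounds on $s^1$ give $S^1_{ij}\lesssim n/(\ell_i\ell_j)$ for all partners. They give the reverse bound for $v>(n-1)/2$, since both windows then contain $[0,n/4]$. The partners $v\le(n-1)/2$ therefore carry a constant fraction of row $i$ of $W^1$.

Hence $s^2_i(d)\le1-c|d|/n$ for both signs. By Equation 3, $\max_is^{k+1}_i(d)\le(\max_is^k_i(d))^2$, which proves Equation 7. Finally, $S^k_{ij}\lesssim N_{ij}\wedge(n/2^k)$ gives the bound on $m^k_i$. □

**Lemma 5** (Weights). *There are integers $J_k\asymp n/(2^k(k+1)^3)$ such that, at every tracked step $k\le k_*$,*
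$$W^k_{ij}\lesssim(k+1)2^{-k}\,\mathbf 1\{N_{ij}\le n/4\}\,\Phi(\delta_i,\delta_j)+(k+1)^3\,\Phi(n,\delta_j), \tag{8}$$
$$s^k_i(d)\gtrsim\big(\ell(\delta_i+|d|)/\ell_i\big)^{1+\varepsilon}\qquad(d\in I_i,\ |d|\le J_k). \tag{9}$$

*Proof.* Let $D_1$ be a large constant. The constants in the induction below do not depend on it. For $k\ge1$ put
$$R_k=D_k\ln^3D_k,\qquad D_{k+1}=2D_k+2^{1-k}R_k,\qquad J_k=\lfloor n/R_k\rfloor,$$
and put $J_0=\lfloor n/4\rfloor$. Since $\ln D_{k+1}\le\ln D_k+C\sqrt{\ln D_k}$, the sequence $\ln D_k$ grows at most quadratically. Hence $\prod_k(1+2^{-k}\ln^3D_k)$ converges. Once $D_1$ is fixed, $D_k\asymp2^k$ and $R_k\asymp2^kk^3$.

For $|d|\le J_k$, restrict to the nodes with $d\in I_i$ and define
$$\sigma_i=\delta_i+|d|,\qquad U^k_{ij}=\frac{W^k_{ij}s^k_j(d)}{(W^ks^k(d))_i}.$$
We prove two statements together.

**(P$_k$)** If $d,d'\in I_i$ lie on the same side of $0$ and $|d|\le|d'|\le J_k$, then
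$$\frac{s^k_i(d')}{s^k_i(d)}\ge c\Big(\frac{\ell(\delta_i+|d'|)}{\ell(\delta_i+|d|)}\Big)^{1+\varepsilon}.$$

**(U$_k$)** For $|d|\le J_k$, we have $U^k_{ij}\le\alpha_k\mathbf 1\{N_{ij}\le n/4\}\Phi(\sigma_i,\sigma_j)+\beta_k\Phi(n,\sigma_j)$. Here $\alpha_0=\beta_0=C$, and for $k\ge1$,
$$\alpha_k=\frac C{\ln\ln D_1+2^k/k},\qquad\beta_k=C2^{-k}R_k .$$

Taking $d=0$ gives the lemma. Note that $\bar\alpha=\sum_{k\ge1}\alpha_k\to0$ as $D_1\to\infty$. Statement (P$_0$) is trivial. Statement (U$_0$) holds because Lemma 4 gives $U^0_{ij}\lesssim1/(N_{ij}\ell(\sigma_i))$ and $N_{ij}\ge(\sigma_i\vee\sigma_j)/2$.

*Step 1: (U$_0$), …, (U$_{k-1}$) imply (P$_k$).* By symmetry, take $0\le d<J_k$. On the nodes containing $d$, put $x^q_i=1-s^q_i(d+1)/s^q_i(d)$. The vector $x^0$ indicates two nodes, both of scale $2d+1$. Equation 3 gives
$$1-x_i^{q+1}=(1-x_i^q)\big(1-(U^qx^q)_i\big),$$
so $x^q\le G^{0,q}x^0$. Since $\sum_{q<k}2^{k-q}\beta_q\lesssim D_k$, Lemma 3 yields
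$$y_i(d):=\sum_{q=1}^{k-1}(U^qx^q)_i\lesssim\bar\alpha\,\Psi(\delta_i+d,2d+1)+D_k\Psi(n,2d+1).$$

Sum this over the shifts $a\in[d,d')$. By Equation 4, the second term totals $O(D_kJ_k\ell(J_k)^2/n)=O(1/\ln D_1)$. In the first term, the values of $\Psi$ for $a<\delta_i$ total $O(1)$. For $a\ge\delta_i$ they are $O(1/((\delta_i+a)\ell(\delta_i+a)))$. Choosing $D_1$ large, we obtain
$$2\sum_{d\le a<d'}y_i(a)\le\frac12+\varepsilon\ln\frac{\ell(\delta_i+d)}{\ell(\delta_i+d')}.$$
In particular each $y_i(a)\le1/2$. Therefore
$$\frac{s^k_i(d')}{s^k_i(d)}\ge\frac{s^1_i(d')}{s^1_i(d)}\exp\Big(-2\sum_{d\le a<d'}y_i(a)\Big),$$
and Lemma 4 gives (P$_k$) with an absolute constant.

*Step 2: (P$_k$) implies (U$_k$) for $k\ge1$.* We omit the superscript $k$. Let $\varrho_i(x)$ be the value of $s_i$ at distance $x$ on the long side. By (P$_k$), $s_i\asymp1$ on the part of $I_i$ within distance $\delta_i\wedge J_k$ of $0$. Hence $s_i(d')\asymp\varrho_i(|d'|)$ for all $d'\in I_i$ with $|d'|\le J_k$.

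Put $X=N_{ij}\wedge J_k\ge|d|$. The common window has at least $X$ points in $[-X,X]$, so $S_{ij}\gtrsim X\varrho_i(X)\varrho_j(X)$. Every partner $l$ with $\delta_l>X$ has $s_l(d)\gtrsim1$. Applying (P$_k$) to node $j$ gives
$$U_{ij}\lesssim\frac1{XH}\Big(\frac{\ell(\sigma_j)}{\ell(\delta_j+X)}\Big)^{1+\varepsilon},\qquad H=\varrho_i(X)\sum_{l:\,\delta_l>X}\frac1{S_{il}}. \tag{10}$$

To bound $H$, write $\rho(d')=\ell(\delta_i+|d'|)/\ell(\delta_i+X)$. For $|d'|\le X$, (P$_k$) gives $s_i(d')\lesssim\varrho_i(X)\rho(d')^2$. For $|d'|>X$ we have $s_i(d')\lesssim\varrho_i(X)\rho(d')$. On the long side this follows from Lemma 4, because $s_i/s_i^1$ is non-increasing. On the short side, $\varrho_i(X)$ and $\rho(d')$ are both of order one. By Equation 4, for every $X'\ge X$,
$$\sum_{|d'|\le X'}s_i(d')\lesssim\varrho_i(X)\,X'\,\frac{\ell(\delta_i+X')}{\ell(\delta_i+X)}.$$
Up to a constant, the right side bounds $S_{il}$ for two choices of $X'$. The choice $X'=N_{il}$ uses the length of the common window. The choice $X'=n/2^k$ uses $s_l(d')\lesssim e^{-c|d'|/X'}$, which is Equation 7 and is trivial for $k=1$.

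Since $\gtrsim n$ partners have $\delta_l>X$, the second choice gives
$$H\gtrsim2^k\frac{\ell(\delta_i+X)}{\ell(\delta_i+n/2^k)}\ge2^k .$$
If $X=J_k$, Equation 10 now gives $U_{ij}\le\beta_k\Phi(n,\sigma_j)$.

Otherwise $X=N_{ij}=\delta_i+\delta_j-1\asymp\sigma_i\vee\sigma_j$, and the last display gives $H\gtrsim\ell(X)2^k/k$. For each $x\in(X,n/2]$ there is a partner of depth $x$ with $N_{il}=\delta_i+x-1\asymp x$. The first choice therefore also gives
$$H\gtrsim\ell(X)\sum_{X<x\le n/2}\frac1{x\ell(x)}\gtrsim\ell(X)\ln\ln D_1 .$$
Equation 10 then gives $U_{ij}\le\alpha_k\Phi(\sigma_i,\sigma_j)$. □

### A.4 The effect of wrong cells

Write $\Gamma^{h,k}=(I+W^{k-1})\cdots(I+W^h)$. For a vector $f$, put $\|f\|_*=\sum_i\ell_i^{1+2\varepsilon}|f_i|$ and $(\Psi f)_i=\sum_l\Psi(\delta_i,\delta_l)f_l$. For $f\ge0$ and tracked $k\le k_*$, Lemma 3 and Equation 8 give
$$W^k\Gamma^{h,k}f\lesssim(k+1)2^{-k}\,\Psi f+2^{k-h}(h+1)^3\|f\|_*/n. \tag{11}$$
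Summing over steps,
$$\Gamma^{h,k}f\le f+C\,\Psi f+C\,2^{k-h}(h+1)^3\|f\|_*/n. \tag{12}$$
Equation 5 gives $\|\Psi f\|_\infty\lesssim\|f\|_*/L^2$. Equation 6 with $x=n$ gives $\|\Psi f\|_1\lesssim\|f\|_*$.

For a sequence $f=(f^h)_{h<k_*}$, put
$$\mathcal Gf=\sum_h\Gamma^{h+1,k_*}f^h,\qquad F[f]=\sum_h2^{-h}(h+1)^3\|f^h\|_* .$$
*Almost every node* means all but $O(L^{10})$ nodes. Suppose step $k_*$ is tracked and $\sum_h\|f^h\|_*\lesssim L^6$, as holds in every use below. A vector with $\|\cdot\|_1=O(L^6)$ exceeds $\theta$ at $O(L^{10})$ nodes. Equation 12 therefore gives
$$\mathcal G|f|\lesssim\theta\,(1+F[f])\quad\text{at almost every node}. \tag{13}$$

**Lemma 6** (Tracking). *Let $t\le L^{3/2}$. For every $k\le k_*$,*
$$\|z^k\|_\infty\lesssim L^{-1/5},\qquad\sum_d\|e^k(d)\|_*\lesssim tL^{2\varepsilon}(k+1)^3.$$
*In particular step $k_*$ is tracked, and $F[e(d)]\lesssim tL^{2\varepsilon}$. For each $d$, at almost every node,*
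$$|r^{k_*}(d)-s^{k_*}(d)|\lesssim\theta\,\big(1+F[e(d)]\big). \tag{14}$$

*Proof.* Put $E^k_i=\sum_d|e^k_i(d)|$ and $\eta_k=\|W^kz^k\|_\infty$. Assume inductively that step $k$ is tracked and that $\prod_{h<k}(1+\eta_h)\le2$. Let $h\le k$.

For a pair with label $y=y(ij)$, the unnormalized posteriors under $K$ and $K^\star$ differ by at most $1.21t_y$ in total absolute value. Normalizing gives
$$E^h_i\le\sum_j\min\{2/m^h_i,\ 3t_{y(ij)}W^h_{ij}\}.$$
This also holds if the label is absent from $K$, because then $Z^h_{ij}\le1.21t_y$.

Use the first term for the at most $2L^{3/4}$ partners with $\delta_i\vee\delta_j\le L^{3/4}$. If any exist, $m_i^h\gtrsim L+2^h$ by Lemma 4. For the other partners, Equations 5 and 8 give $W^h_{ij}\lesssim(h+1)2^{-h}L^{-7/4}\ln^3L+L^5/n$. Hence $\sum_{h\le k}\|E^h\|_\infty\lesssim L^{-1/5}$.

Next, the pairs with a given label form a matching. If their common value $N=N_{ij}$ is at most $n/4$, their depths are $(x,N+1-x)$ for $1\le x\le N$. Equations 8 and 4 and Hölder's inequality give, for every label,
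$$\sum_{ij:\,y(ij)=y}\ell_i^{1+2\varepsilon}W^h_{ij}\lesssim\ell(N)^{2\varepsilon}+(h+1)^3 .$$
Thus $\|E^h\|_*\lesssim tL^{2\varepsilon}(h+1)^3$.

Let $\Delta^h=|r^h(d)-s^h(d)|$. Subtracting Equation 3 from Equation 2,
$$\Delta^{h+1}_i\le\Delta^h_i+(1+\Delta^h_i)(W^h\Delta^h)_i+|e^h_i(d)|\le(1+\eta_h)\big((I+W^h)\Delta^h\big)_i+|e_i^h(d)|. \tag{15}$$
Summing over $d$ and iterating gives $z^h\le2\sum_{q<h}\Gamma^{q+1,h}E^q$. By Equation 11,
$$\eta_h\lesssim tL^{2\varepsilon}\big[(h+1)^52^{-h}L^{-2}+2^h/n\big],$$
so $\sum_{h\le k}\eta_h\le L^{-1/4}$. The first inequality in Equation 15 now gives
$$\|z^{k+1}\|_\infty\le\sum_{h\le k}\big(2\eta_h+\|E^h\|_\infty\big)\lesssim L^{-1/5}.$$
This closes the induction. Finally, $\Delta^{k_*}\le2\mathcal G|e(d)|$, and Equation 13 gives Equation 14. □

We also need lower bounds on the weights. Let $t\le L^{3/2}$ and $1\le h=O(1)$. Then $J_h\asymp n$, and Equation 9 gives
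$$\frac1{Z^h_{ij}}\lesssim\frac1{\delta_i\vee\delta_j}\Big(\frac{\ell(\delta_i\wedge\delta_j)}{\ell(\delta_i\vee\delta_j)}\Big)^{1+\varepsilon}.$$
Since $s^h\le s^1$, we also have $1/Z^h_{ij}\gtrsim\ell_i\ell_j/n$. Consequently, for partners $i,j$ and any node $l$,
$$m_i^h\lesssim\ell_i^{1+\varepsilon},\qquad W^h_{ij}\gtrsim L^{-\varepsilon}\ell_j/n,\qquad\Gamma^{h,k_*}_{il}\gtrsim\theta L^{-\varepsilon}\ell_l . \tag{16}$$
For the last bound, $\Gamma^{h,h+2}\ge W^h+W^{h+1}W^h$, and each later factor doubles a constant vector.

### A.5 Lock-in and the recovery guarantee

**Lemma 7** (Lock-in). *Let $t\le L^{3/2}$ and $d^*\in\{0,1\}$. Call node $i$ live if $d^*\in I_i$. Suppose that for each $d\ne d^*$, almost every node satisfies $r^{k_*}_i(d)\le(1-\theta)r^{k_*}_i(d^*)$. Then, for all $k\ge L^6$, every live row has mass at least $1-n^{-1/3}$ on shift $d^*$.*

*Proof.* For live $i$ and $d\ne d^*$, put $\xi_i(d)=r_i(d)/r_i(d^*)$. At step $k_*$, Equation 9 and Lemma 6 give $r_i(d^*)\gtrsim1$. With Equation 7 and the hypothesis, this yields three properties:

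1. $\xi_i(d)\le C_0$ for a constant $C_0\ge1$.
2. $\sum_{d\ne d^*}\xi_i(d)\le L^5$.
3. $\xi_i(d)\le1-\theta$ outside a fixed set of $O(L^{10})$ nodes, which depends on $d$.

Suppose they hold at some step. All but at most $2t+1$ partners of a live node are live and form an untouched pair with it. For such a pair, the posterior at $d^*$ is
$$\omega_{ij}=\Big(1+\sum_{d\neq d^*}\xi_i(d)\xi_j(d)\Big)^{-1}\in[L^{-6},1],$$
and the posterior at $d$ is $\omega_{ij}\xi_i(d)\xi_j(d)$. Normalize the $\omega_{ij}$ over these partners to weights $w_{ij}\le2L^6/n$. The next iterate satisfies
$$\xi'_i(d)\le\xi_i(d)\sum_jw_{ij}\xi_j(d)+\zeta_i(d)\le(1-\theta/2)\,\xi_i(d)+\zeta_i(d),$$
where the remaining partners contribute $\sum_d\zeta_i(d)\le n^{-1/2}$. This preserves all three properties. At step $k$, therefore,
$$\sum_{d\ne d^*}\xi_i(d)\le L^5(1-\theta/2)^{k-k_*}+2n^{-1/2}/\theta,$$
which is at most $n^{-1/3}$ for $k\ge L^6$. □

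*Proof of Theorem 1(a).* Here $t\le L^{1-4\varepsilon}$. For $d\ne0$, every node has a partner of depth one whose window lacks $d$. Equation 16 gives $s^2_i(d)\le1-cL^{1-\varepsilon}/n$ for all $i$. Repeated squaring gives $s^{k_*}_i(d)\le1-c\theta L^{1-\varepsilon}$, while $s^{k_*}_i(0)=1$.

By Equation 14, $r^{k_*}$ differs from these two values by $O(\theta L^{1-2\varepsilon})$ at almost every node. Lemma 7 applies with $d^*=0$. □

### A.6 Analysis of the construction

Let $K$ be the table of Section 5. Then $Y\lesssim L^{3/5}$ and $t\lesssim L^{6/5}$, so Lemma 6 applies. Put $k_1=\lceil\ln L\rceil$.

Let $\chi_d$ indicate the nodes whose window lacks $d$. Equation 3 gives $1-s^k(d)\le\Gamma^{0,k}\chi_d$. For $|d|\le L^2$ these nodes have depth at most $L^2$, so $\Psi\chi_d\lesssim(\ln L)^4/L$ by Equation 5. Equation 12 and Lemma 6 now give
$$r^k_i(d)=1+O(L^{-1/5})\qquad(k\le k_1,\ d\in I_i,\ |d|\le L^2). \tag{17}$$
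For $k\le k_1$ we also have $J_k\ge n/L$, so Equation 9 gives
$$Z^k_{ij}\ge N_{ij}/L^4. \tag{18}$$

**Lemma 8** (Payload). *At each step $k\le k_1$ and for each $d\ne1$, the payload pairs put total posterior mass $O((k+1)g_0M/\Lambda)$ on slot-1 shift $d$. At step $k_0=2+\lceil1/\varepsilon\rceil$, they put total mass $\gtrsim g_0M$ on slot-1 shift $1$.*

*Proof.* Consider nodes whose digit is at most $Y$. For $k\ge1$, scale the row of node $i$ as $m_i^{k-1}r_i^k$, so that it is the sum of the node's posteriors at step $k-1$. Let $\mu^k_i(x)$ be its mass on the tag $\hat x$. By Equation 17 and Lemma 4, its masses on the concepts $0,\dots,Y+1$ are $\gtrsim L$ and agree up to a factor $1+O(L^{-1/5})$.

*Negligible sources.* A cell in a tag row or column has label at most $Y$ or at least $n-2T$. Our nodes meet the latter labels in at most $3T$ pairs, each with $N_{ij}\ge n/2$. By Equation 18, these pairs add at most $n^{-1/2}$ to the total tag mass. That total is thus at most $Y+2$.

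At steps $k\ge1$, comparison with the cell $(x,0)$ shows that marker $x$ adds $O(\mu_i^k(x)/L)$ to $\mu_i^{k+1}(x)$. For $k\ge2$, therefore, all but $O(L^{-2/5})$ of the tag mass comes from links and payloads. In particular, $\sum_x\mu_i^k(x)\le2g$.

*The first two steps.* Call a node *$k$-central* if its digit lies in $[kg,M-kg]$. The $g$ link partners of a $(k+1)$-central node are $k$-central. Among $k$-central nodes at step $k$, let $\lambda_k$ be the least mass on a node's own tag. Let $\tau_k$ be the largest ratio of a node's mass on another tag to that on its own.

The initial posteriors are uniform, so a node with digit $u$ has
$$\mu^1_i(x)=\tfrac13\mathbf 1\{x\ge u\}+O(1/\Lambda).$$
Consider a link pair with $u,v\le M$ at step $1$. Its own cell $(\hat u,\hat v)$ has weight at least $1/9$. Every other cell has $x<u$ or $y-x<v$, and hence weight $O(1/\Lambda)$. The own cell thus has posterior $\gtrsim\Lambda/M=1/g$, and every other cell has $O(1/\Lambda)$ times as much.

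At any step $1\le k\le k_1$, the posterior of a payload pair $(u,v)$ is proportional to the tag masses of $v$, up to a factor $1+O(L^{-1/5})$. At step $1$, each cell therefore has posterior $O(1/g)$ if $v\le M-g$. The $g_0$ payload labels then add $O(1/\Lambda)$ to each tag. Altogether, $\lambda_2\gtrsim1$ and $\tau_2\lesssim1/\Lambda$.

*Later steps.* Let $k\ge2$. For a link pair of $k$-central nodes, the own cell has posterior at least $\lambda_k/(\lambda_k+2g\tau_k)$. Every other cell has at most $\tau_k^2$ times its posterior. For a payload pair with $v$ $k$-central, the corresponding ratio is at most $(1+O(L^{-1/5}))\tau_k$. While $\tau_k\le1/4$, it follows that
$$\lambda_{k+1}\ge\min\Big\{\frac g2,\frac{\lambda_k}{4\tau_k}\Big\},\qquad\tau_{k+1}\le(1+O(L^{-1/5}))\,\tau_k+O(L^{-2/5}).$$
Hence $\tau_k\lesssim1/\Lambda$ for $2\le k\le k_1$, and $\lambda_{k_0}\ge g/2$.

*Conclusion.* For a payload pair $(u,v)$, the cell in column $\hat x$ has slot-1 shift $v-x+1$. This equals $1$ exactly when $x=v$. At step $k_0$, that cell has posterior at least $1/5$ whenever $v$ is $k_0$-central, and at least $g_0M/2$ pairs qualify.

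At any step $k\le k_1$, a shift $d\ne1$ has posterior $O(1/\Lambda)$ when $v$ is $k$-central. Only $O((k+1)g_0g)$ payload pairs remain, and $g=M/\Lambda$. □

*Proof of Theorem 1(b).* We verify the hypothesis of Lemma 7 with $d^*=1$.

*Splitting the error.* For $|d|\le L^2$, write $e^k(d)=\phi^k(d)+\psi^k(d)$. For slot-1 nodes and $k\le k_1$, let $\phi_i^k(d)\ge0$ be the sum of $\pi^k_{i|j}(d)/m_i^k$ over payload partners. Otherwise let $\phi^k_i(d)=0$. Lemma 4 gives $\ell_i^{1+2\varepsilon}/m_i^k\lesssim L^{2\varepsilon}$.

For $k\le k_1$, we bound the other terms of Equation 2, summed over nodes and before division by $m_i^k$.

- For each label $y\le Y$, the terms $r_i(d)r_j(d)/Z_{ij}$ total $O(1)$ by Equation 17.
- Each marker contributes $O(1)$, since a cell has shift $d$ for at most one node per slot.
- Link cells, and payload cells in slot 2, have no shifts with $|d|\le L^2$.
- Every touched label above $Y$ has $N\ge T$. With $Z=N/L^4$ from Equation 18, its changed cells contribute $O(t/Z)$ and its changed normalizers contribute $O(Nt/Z^2)$. The sum over these labels is $o(1)$.

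Thus $\|\psi^k(d)\|_*\lesssim ML^{2\varepsilon}$ for $k\le k_1$. By Lemma 6, later steps add $O(2^{-k_1}k_1^6tL^{2\varepsilon})=O(L)$ to $F[\psi(d)]$. Since $g_0M\asymp L^{1+10\varepsilon}$, Lemma 8 gives
$$F[\psi(d)]\lesssim L,\qquad F[\phi(d)]\lesssim L^{1+7\varepsilon}\ \text{ for }d\ne1. \tag{19}$$

*Shifts other than $1$.* For $|d|\le L^2$, use Equations 14 and 19 with $s\le1$. For $|d|>L^2$, Equation 7 gives $s^{k_*}(d)\le1-c\theta L^2$, which outweighs the error $O(\theta tL^{2\varepsilon})$. In both cases, at almost every node,
$$r^{k_*}(d)\le1+C\theta L^{1+7\varepsilon}. \tag{20}$$

*Shift $1$.* Put $x^k=r^k(1)-1$. Then $x^0=-\chi_1$, and Equation 2 becomes
$$x^{k+1}_i=\big((I+W^k)x^k\big)_i+x^k_i\,(W^kx^k)_i+e^k_i(1).$$
Let $\eta'_k=\|W^kx^k\|_\infty$. Since $|x^k|\le z^k+\Gamma^{0,k}\chi_1$, Equation 11 and the proof of Lemma 6 give $\sum_{k<k_*}\eta'_k=o(1)$.

Let $\tilde x^k$ solve the same recursion without the product term. Let $\bar x^k$ solve that linear recursion with initial value $\chi_1$ and sources $\phi^k(1)+|\psi^k(1)|$. Then $|\tilde x^k|\le\bar x^k$, and induction gives
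$$|x^k-\tilde x^k|\le\Big(\prod_{h<k}(1+\eta'_h)-1\Big)\bar x^k\le\tfrac12\bar x^k .$$
Consequently,
$$x^{k_*}\ge\tfrac12\,\mathcal G\phi(1)-2\,\mathcal G|\psi(1)|-2\,\Gamma^{0,k_*}\chi_1 .$$
By Equations 12, 13, and 19, the last two terms are $O(\theta L^{1+2\varepsilon})$ at almost every node. By Equation 16 and Lemma 8, at every node,
$$\mathcal G\phi(1)\ge\Gamma^{k_0+1,k_*}\phi^{k_0}(1)\gtrsim\theta L^{1-\varepsilon}\cdot\frac{g_0M}{L^{1+\varepsilon}}\gtrsim\theta L^{1+8\varepsilon}.$$
Hence $r^{k_*}(1)\ge1+c\theta L^{1+8\varepsilon}$ at almost every node. Together with Equation 20, this verifies the hypothesis of Lemma 7. The live nodes are $u\le n-2$ and $v\ge1$, and $t=O(L^{1+20\varepsilon})\le L^{1+\gamma}$. □

### A.7 Likelihood maximizers and pretrained starts

*Proof of Proposition 2.* (a) Mix the identity channel with the uniform channel at weight $n^{-2}$. A pair whose own cell is correct has loss at most $3/n^2$. Every other retained pair has $p_{uv}\ge n^{-6}$. The minimum loss is therefore at most $3+6t\ln n$.

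Given a minimizer, draw one concept independently from each row, as in the mixture representation of Anonymous (2027). If the drawn shifts are not all zero, they are not all equal, since only $0$ lies in every window. Some shift is then taken by a set of $x$ nodes with $1\le x\le n$.

At least $xn/2-2tx\ge n/4$ untouched pairs join this set to its complement, and each receives a wrong label. The expected number of wrongly labeled retained pairs is $\sum(1-p_{uv})$, which is at most the loss. The draw is therefore the identity except with probability at most $4(3+6t\ln n)/n<1/2$. Every row thus has mass above $1/2$ on its true concept.

(b) For an untouched pair, the true cell has weight at least $9/16$, and the other cells total at most $1/16$. Its posterior is at least $9/10$. Each updated row therefore has mass at least $\frac9{10}(1-2t/n)\ge\frac34$ on its true concept. □
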